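# The Exact Stepsize Condition for the Stability of Stochastic Model-Based Algorithms under Superlinear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the stochastic proximal point algorithm and its inexact model-based variants have bounded iterates on coercive weakly convex problems, if subgradients grow superlinearly and the stepsizes are not normalized. For finite sums of $\rho$-weakly convex functions, with no growth assumption, a regular Robbins–Monro schedule is stable on every problem if and only if
$$\sum_k\big(\alpha_k e^{-\rho(\alpha_1+\cdots+\alpha_{k-1})}\big)^{2/3}=\infty .$$
Thus $\alpha_k=\alpha_0/k$ is always stable exactly when $\rho\alpha_0\le 1/2$, and no schedule of order $k^{-\beta}$ with $1/2<\beta<1$ is. When the series converges, the algorithm can diverge for every sequence of samples, even though the objective is strongly convex. For subgradients of polynomial growth the same test holds with another explicit exponent, which differs between finite sums and general expectations. None of the exponents depends on the minibatch size.

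**Keywords:** stochastic proximal point algorithm, model-based algorithm, weak convexity, stability, stepsize threshold.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],\tag{P}$$
where the components $f(\cdot;s)$ and the regularizer $r$ are weakly convex. A stochastic model-based algorithm replaces the sampled component by a local model and takes a proximal step on it. Using the component as its own model gives the stochastic proximal point algorithm (sPPA). A run is called *stable* if its iterates are almost surely bounded. Without global Lipschitz continuity, stability is the main step in a convergence proof.

### 1.1 Motivation and Related Works

**Stability through the problem.** For convex components, sPPA is stable for all square summable stepsizes, however fast the subgradients grow. This was proved by Asi and Duchi [1] and extended to inexact and preconditioned steps in [17, 3]. The weakly convex theory of Davis and Drusvyatskiy [6] assumes Lipschitz models. Beyond that case, stability is known when the regularizer outgrows the loss [8, 7], or when the variance of the sampled subgradients is at most $C_1\|F'(x)\|^2+C_2$ [2, Corollary 3.3]. Recent complexity results allow noise that grows with the distance travelled, for an anchored method [10] and for smooth stochastic gradient descent [16].

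**Stability through the algorithm.** Another approach is to modify the method, by clipping [14], by a Bregman distance [12], or by normalizing the stepsize [11]. The closest work to this paper is that of Bao, Yuan and Zhu [3]. They prove stability on coercive weakly convex problems for the stepsizes
$$\alpha_k=\overline\alpha_k/\max\{1,\mathsf G(\|x_k\|)\},$$
where $\mathsf G$ is a known bound on the growth of the Lipschitz constants. Their convex theorem needs neither $\mathsf G$ nor any growth condition, and they point out the difficulty of carrying that analysis over to weak convexity. Their convergence rates are stated on the event that the iterates are bounded.

This contrast raises a question. *If the normalization is removed, which stepsizes keep the algorithm stable on all coercive weakly convex problems?* To our knowledge, it has not been shown that any non-summable schedule has this property for all finite sums.

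### 1.2 Contributions

- We prove stability and almost sure convergence of the stationarity measure whenever an explicit series in the stepsizes diverges. For finite sums there is no assumption on growth or noise, and the regularizer may be extended-valued.
- We show that the series test is exact, including the critical cases. If the series converges, sPPA diverges on a problem with a strongly convex objective.
- We compute the exponent of the test in three classes of problems (Table 1). The gap between finite sums and expectations comes from a self-bounding property of weakly convex finite sums (Claim 2.5).

### 1.3 Notations and Blanket Assumptions

All norms are Euclidean. A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex, and $\partial g$ is its regular subdifferential. Write $\varphi(\cdot;s)\triangleq f(\cdot;s)+r$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

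**Assumption 1.** The functions $f(\cdot;s)\colon\mathbb R^d\to\mathbb R$ are measurable in $s$ and weakly convex with a common modulus, and $F$ is finite. The regularizer $r$ is proper, closed and weakly convex. The sublevel sets of $\phi$ are bounded.

**Assumption 2.** The models $f_x(y;s)$ are jointly measurable. There are $\tau,\eta\ge0$ with $\rho\triangleq\tau+\eta>0$ such that $f_x(\cdot;s)+r$ is closed and $\tau$-weakly convex, and
$$|f_x(y;s)-f(y;s)|\le\tfrac\eta2\|y-x\|^2\quad\text{for all }x,y,s.$$

**Assumption 3.** The stepsizes are deterministic, with $0<\rho\alpha_k<1$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. We put $t_k\triangleq\sum_{j<k}\alpha_j$.

We analyze the algorithm of [3] with identity preconditioners.

> **Algorithm 1.** Fix $x_1$, a minibatch size $m$ and $\gamma\ge0$. For $k=1,2,\dots$, draw $S_k^1,\dots,S_k^m$ independently from $P$, and choose $x_{k+1}$ with $\|x_{k+1}-\tilde x_{k+1}\|\le\gamma\alpha_k^2$, where
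> $$\tilde x_{k+1}\triangleq\arg\min_y\Big\{\frac1m\sum_{i=1}^mf_{x_k}(y;S_k^i)+r(y)+\frac1{2\alpha_k}\|y-x_k\|^2\Big\}.$$

Exact sPPA is the case $f_x=f$, $\eta=\gamma=0$. Let $\mathcal F_{k-1}$ be the history before the $k$th minibatch is drawn, including $x_k$, and let $\mathbb E_k\triangleq\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

Under Assumption 2, each $\varphi(\cdot;s)$ is $\rho$-weakly convex, and hence so is $\phi$. To see this, apply the weak convexity inequality on a segment to the model centered at the intermediate point, as in [6, Lemma 4.1]. Set $\lambda\triangleq1/(3\rho)$ and define the Moreau envelope
$$\psi(y)\triangleq\min_z\Big\{\phi(z)+\frac1{2\lambda}\|z-y\|^2\Big\},$$
with minimizer $z(y)$. We use the standard facts that $z(\cdot)$ is Lipschitz and that
$$w(y)\triangleq\nabla\psi(y)=\lambda^{-1}(y-z(y))\in\partial\phi(z(y)).$$

For $\nu\in(1,\infty)$, a problem has *growth $\nu$* if
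$$\mathbb E_{s\sim P}\sup_{v\in\partial f(x;s)}\|v\|^2\le C(1+\|x\|)^{2\nu}\quad\text{for all }x.$$
It is a *finite sum* if $P$ has finite support. Table 1 lists the classes considered. To each we attach a number $\mu>1$ and the exponent
$$\omega\triangleq\frac{2\mu-2}{2\mu-1}\in(0,1).$$

**Table 1.** Problem classes and their stability thresholds.

| Class | Problems | $\mu$ | $\omega$ | $\alpha_k=\alpha_0/k$ is stable on the class iff |
|---|---|---|---|---|
| $\mathsf E_\nu$ | expectations with growth $\nu$ | $\nu$ | $\frac{2\nu-2}{2\nu-1}$ | $\rho\alpha_0\le\frac1{2\nu-2}$ |
| $\mathsf S_\nu$ | finite sums with growth $\nu$ | $\frac{2\nu}{\nu+1}$ | $\frac{2\nu-2}{3\nu-1}$ | $\rho\alpha_0\le\frac{\nu+1}{2\nu-2}$ |
| $\mathsf S_\infty$ | all finite sums | $2$ | $\frac23$ | $\rho\alpha_0\le\frac12$ |

In the last column, $k$ is replaced by $k+k_0$ if this is needed for $\rho\alpha_k<1$.

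## 2 Analysis of the Model-Based Algorithm without Normalization

We first state the two main theorems. Their proofs follow in Sections 2.1 and 2.2, with supporting claims proved in the appendices.

**Theorem 2.1.** *Let Assumptions 1–3 hold, and let (P) belong to a class of Table 1 with exponent $\omega$. Suppose that*
$$\liminf_{k\to\infty}\big(\alpha_{k+1}^{-1}-\alpha_k^{-1}\big)>0\tag{2.1}$$
*and*
$$\sum_{k=1}^\infty\big(\alpha_ke^{-\rho t_k}\big)^\omega=\infty.\tag{2.2}$$
*Then, for every $x_1$, $m$ and $\gamma$, the iterates of Algorithm 1 satisfy, with probability $1$,*
$$\sup_k\|x_k\|<\infty,\qquad\sum_k\alpha_k\|\nabla\psi(x_k)\|^2<\infty,\qquad\nabla\psi(x_k)\to0.\tag{2.3}$$
*In particular, every cluster point is stationary for $\phi$.*

**Theorem 2.2.** *Fix $\rho>0$, a minibatch size $m$ and a class of Table 1. Let the stepsizes satisfy Assumption 3 and violate (2.2). Then the class contains a problem with $r=0$, $\rho$-weakly convex components and a strongly convex objective, of arbitrarily large modulus, on which exact sPPA behaves as follows.*

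1. *For $\mathsf E_\nu$, the problem is one-dimensional, and $\mathbb P\{\inf_ke^{-\rho t_k}|x_k|>0\}\to1$ as $x_1\to+\infty$.*
2. *For $\mathsf S_\nu$ and $\mathsf S_\infty$, the problem has $m+1$ equally likely components on $\mathbb R^{m+1}$. For a nonempty open set of initial points, $\inf_ke^{-\rho t_k}\|x_k\|>0$ for every sequence of minibatches.*

Call a schedule *regular* if $\alpha_{k+1}^{-1}-\alpha_k^{-1}$ has a limit in $[0,\infty]$.

**Corollary 2.3.** *Fix $\rho$, $m$ and a class of Table 1. A regular schedule satisfying Assumption 3 makes Algorithm 1 stable for all problems in the class, all models with $\tau+\eta=\rho$ and all initial points if and only if (2.2) holds.*

*Proof.* Necessity is Theorem 2.2. If the limit is positive, sufficiency is Theorem 2.1. If the limit is zero, then $k\alpha_k\to\infty$. Hence $t_k/\ln k\to\infty$, and (2.2) fails. ∎

**Remark 2.4.**

1. For $\alpha_k=\alpha_0/(k+k_0)$, the terms in (2.2) have order $k^{-(1+\rho\alpha_0)\omega}$. This gives the last column of Table 1. For $\alpha_k=\alpha_0(k+k_0)^{-\beta}$ with $\beta\in(\frac12,1)$, condition (2.2) always fails.
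2. The test also separates schedules at the critical constant. If $\alpha_k=\frac1{2\rho k}\big(1+\frac{a}{\ln k}\big)$ for large $k$, the schedule is stable on $\mathsf S_\infty$ exactly when $a\le3$.
3. If $\alpha_k=\alpha_0/(k\ln k)$ for large $k$, then (2.2) holds for all $\rho$, $\alpha_0$ and $\omega<1$. This one schedule is therefore stable on all three classes.
4. The problems in Theorem 2.2 satisfy the local Lipschitz and quadratic growth assumptions of [3], with an arbitrarily large growth constant. So the boundedness hypothesis in [3, Theorem 2.13] cannot be dropped.
5. Theorem 2.2 also covers the models $f_x=f+\frac\eta2\|\cdot-x\|^2$ with $0\le\eta\le\rho$. They give sPPA with stepsizes $\alpha_k/(1+\eta\alpha_k)$, and this change does not affect (2.2).

### 2.1 Stability and Almost Sure Convergence

By Assumption 1, $\phi$ attains its minimum. After a translation and the addition of a constant, we may assume that $\min\phi=\phi(0)=0$. Then $z(0)=w(0)=0$, and
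$$\|z(y)\|+\|w(y)\|\le C\|y\|,\qquad0\le\phi(z(y))\le\psi(y)\le C\|y\|^2.\tag{2.4}$$
The sublevel sets of $\psi$ are bounded, because $\psi(y)$ bounds both $\phi(z(y))$ and $\|y-z(y)\|^2/(2\lambda)$.

The first claim explains the values of $\mu$. Its main content is that in a finite sum, at a point $z$ where $\phi$ has a subgradient $w$, the components have subgradients that are at most quadratic in $\|z\|+\|w\|$. This holds however fast the components grow elsewhere.

**Claim 2.5.** *In each class of Table 1 there is a constant $C$ with the following property. For every $z$ and every $w\in\partial\phi(z)$, there is a measurable selection $u(s)\in\partial\varphi(z;s)$ such that*
$$\mathbb E\,u(s)=w,\qquad\mathbb E\|u(s)\|^2\le C(1+\|z\|+\|w\|)^{2\mu}.$$

The second claim contains the two recursions that we need. The first recursion holds at an arbitrary *anchor* $y$. The second improves on the worst-case growth rate $2\rho$ of $\|x_k\|^2$ by using an anchor between the minimizer and the iterate.

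**Claim 2.6.** *There are $n_0$ and $C$ such that, for all $k\ge n_0$, $y\in\mathbb R^d$ and $\theta\in(0,1]$,*
$$\begin{aligned}\mathbb E_k\|x_{k+1}-z(y)\|^2\le{}&(1+3\rho\alpha_k)\|x_k-z(y)\|^2-2\alpha_k\langle w(y),x_k-z(y)\rangle\\&+C\alpha_k^2(1+\|y\|)^{2\mu},\end{aligned}\tag{2.5}$$
$$\mathbb E_k\|x_{k+1}\|^2\le\big(1+(2-\theta)\rho\alpha_k+C\alpha_k^2\big)\|x_k\|^2+C\alpha_k^2(1+\theta\|x_k\|)^{2\mu}.\tag{2.6}$$
*Both $y$ and $\theta$ may be $\mathcal F_{k-1}$-measurable.*

Both claims are proved in Appendix A. We also use the Robbins–Siegmund lemma [15]. It says that if nonnegative $\mathcal F_{k-1}$-measurable variables satisfy
$$\mathbb E_kV_{k+1}\le(1+A_k)V_k+B_k-W_k,$$
then, almost surely on the event $\sum_k(A_k+B_k)<\infty$, the sequence $V_k$ converges and $\sum_kW_k<\infty$.

**Proof of Theorem 2.1.** Put
$$X_k\triangleq1+\|x_k\|^2,\qquad Q_k\triangleq\alpha_kX_k^{\mu-1}.$$
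We show that $Q_k$ takes arbitrarily small values, and that (2.3) is very likely once $Q_k$ is small. The second part is a lock-in estimate in the sense of Borkar [5]. We enlarge $n_0$ whenever a smaller stepsize is needed.

*Step 1: $\liminf_kQ_k=0$ almost surely.* By (2.6), there is $C_1$ such that
$$\mathbb E_kX_{k+1}\le X_k\big[1+(2-\theta)\rho\alpha_k+C_1\alpha_k^2+C_1\alpha_k\theta^{2\mu}Q_k\big].$$
Choose $c_0\in(0,1]$ with $C_1c_0^{2\mu-1}\le\rho/2$, and take
$$\theta=\theta_k\triangleq c_0\min\{1,Q_k^{-1/(2\mu-1)}\}.$$
The bracket is then at most $\exp\big(2\rho\alpha_k-\frac\rho2\alpha_k\theta_k+C_1\alpha_k^2\big)$.

Let $V_k\triangleq(e^{-2\rho t_k}X_k)^{\omega/2}$. Since $\omega/2<1$, Jensen's inequality gives
$$\mathbb E_kV_{k+1}\le(1+C\alpha_k^2)V_k-c\,\alpha_k\theta_kV_k.$$
Hence $\sum_k\alpha_k\theta_kV_k<\infty$ almost surely. The definition of $\omega$ gives $\alpha_kQ_k^{-1/(2\mu-1)}=\alpha_k^\omega X_k^{-\omega/2}$, and so
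$$\alpha_k\theta_kV_k=c_0\big(\alpha_ke^{-\rho t_k}\big)^\omega\min\{1,Q_k\}^{1/(2\mu-1)}.$$
By (2.2), this sequence can be summable only if $\liminf_kQ_k=0$.

*Step 2: an energy that controls the distance travelled.* Write $w_k\triangleq w(x_k)$. Apply (2.5) with $y=x_k$, for which $x_k-z(y)=\lambda w_k$. Since $\psi(x_{k+1})\le\phi(z(x_k))+\frac1{2\lambda}\|x_{k+1}-z(x_k)\|^2$, we obtain the descent inequality of [6] in the form
$$\mathbb E_k\psi(x_{k+1})\le\psi(x_k)-\tfrac12\alpha_k\|w_k\|^2+C\alpha_k^2X_k^\mu.\tag{2.7}$$

In a nonsmooth problem the mean step can be much longer than $\alpha_k\|w_k\|$, so (2.7) does not directly bound the displacement. We therefore compare each iterate with an average of earlier anchors. Define
$$\Delta(x,y)\triangleq\|x-z(y)\|^2+\lambda^2\|w(y)\|^2.$$
Then $\|x-y\|^2\le2\Delta(x,y)$ and $\Delta(x,x)=2\lambda^2\|w(x)\|^2$. Also $2|\langle w(y),x-z(y)\rangle|\le3\rho\Delta(x,y)$, so (2.5) implies
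$$\mathbb E_k\Delta(x_{k+1},y)\le(1+6\rho\alpha_k)\Delta(x_k,y)+C\alpha_k^2(1+\|y\|)^{2\mu}.\tag{2.8}$$

Fix $n\ge n_0$, with $n_0$ so large that $7\rho\alpha_k\le1$ for $k\ge n_0$. Define probability measures on the past iterates by
$$\pi_n\triangleq\delta_{x_n},\qquad\pi_{k+1}\triangleq(1-7\rho\alpha_k)\pi_k+7\rho\alpha_k\delta_{x_k},$$
and set
$$D_k\triangleq\int\Delta(x_k,y)\,d\pi_k(y),\qquad N_k\triangleq\max_{n\le j\le k}X_j^\mu.$$
The measure $\pi_{k+1}$ is $\mathcal F_{k-1}$-measurable. Integrating (2.8) against it, and using $28\rho\lambda^2\le10\lambda$, gives
$$\mathbb E_kD_{k+1}\le(1-\rho\alpha_k)D_k+10\lambda\alpha_k\|w_k\|^2+C\alpha_k^2N_k.\tag{2.9}$$
Now define
$$Z_k\triangleq X_n+40\lambda\psi(x_k)+D_k+\sum_{j=n}^{k-1}\alpha_j\big(\rho D_j+10\lambda\|w_j\|^2\big).$$
By (2.4), (2.7) and (2.9),
$$Z_n\le CX_n,\qquad\mathbb E_kZ_{k+1}\le Z_k+C\alpha_k^2N_k.\tag{2.10}$$

The barycenter $\bar y_k$ of $\pi_k$ satisfies $\|x_k-\bar y_k\|^2\le2D_k$ and $\bar y_{k+1}-\bar y_k=7\rho\alpha_k(x_k-\bar y_k)$. Therefore
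$$\|x_k\|\le\|x_n\|+7\rho\sum_{j=n}^{k-1}\alpha_j\sqrt{2D_j}+\sqrt{2D_k},$$
and the Cauchy–Schwarz inequality yields
$$X_k\le C(1+t_k-t_n)Z_k.\tag{2.11}$$
None of these constants depends on $n$.

*Step 3: the lock-in estimate.* By (2.1), there is $\varepsilon>0$ such that $\alpha_{k+1}\le\alpha_ke^{-\varepsilon\alpha_k}$ for all $k\ge n_0$. Thus $\alpha_k\le\alpha_ne^{-\varepsilon(t_k-t_n)}$. Grouping the indices by the integer part of $t_k-t_n$, we get
$$\sum_{k\ge n}\alpha_k^2(1+t_k-t_n)^\mu\le C\alpha_n.\tag{2.12}$$

Put $\Lambda\triangleq Q_n^{-1/\mu}$ and $T\triangleq\inf\{k\ge n:Z_k>\Lambda X_n\}$. For $k<T$, estimate (2.11) gives $N_k\le C(1+t_k-t_n)^\mu\Lambda^\mu X_n^\mu$. Hence (2.10) and (2.12) imply
$$\mathbb E_nZ_{\min\{k,T\}}\le CX_n+C\alpha_n\Lambda^\mu X_n^\mu\le CX_n.$$
By Markov's inequality,
$$\mathbb P\{T<\infty\mid\mathcal F_{n-1}\}\le CQ_n^{1/\mu}.\tag{2.13}$$

On $\{T=\infty\}$ the sequence $Z_k$ is bounded. Then $\psi(x_k)$ is bounded, so $x_k$ is bounded, and $\sum_k\alpha_k\|w_k\|^2<\infty$. Applying the Robbins–Siegmund lemma to (2.9) shows that, almost surely on this event, $D_k$ converges and $\sum_k\alpha_kD_k<\infty$. As $\sum_k\alpha_k=\infty$, the limit is zero. Since $w(\cdot)$ is Lipschitz, we have $\|w(x)\|^2\le C\Delta(x,y)$ for all $x,y$. Hence $\|w_k\|^2\le CD_k\to0$, and (2.3) holds almost surely on $\{T=\infty\}$.

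*Step 4: conclusion.* Let $\mathcal B$ be the event that (2.3) fails. By Step 3, $\mathbb P\{\mathcal B\mid\mathcal F_{n-1}\}\le CQ_n^{1/\mu}$ for every $n\ge n_0$. By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\mathcal B}$. By Step 1, the right side has lower limit zero. Therefore $\mathbb P(\mathcal B)=0$. ∎

For Lipschitz models, the last conclusion in (2.3) is due to Li and Milzarek [13].

### 2.2 Instability When the Series Converges

Define
$$\Pi_k\triangleq\prod_{j<k}(1-\rho\alpha_j)^{-1},\qquad c_k\triangleq\alpha_k/\Pi_k.$$
Since $\sum_k\alpha_k^2<\infty$, the ratio $\Pi_k/e^{\rho t_k}$ stays between two positive constants. The hypothesis of Theorem 2.2 is therefore
$$\sum_kc_k^\omega<\infty.\tag{2.14}$$
In both constructions, each component is $-\frac\rho2\|x\|^2$ plus a convex function. The convex parts dominate on average, but a proximal step largely avoids them. In the first construction they are rarely active. In the second, each is small along its own narrow valley. The parameter $K>\rho$ below is arbitrary.

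**Proof of Theorem 2.2(1).** Let $s\ge0$ have density $(2\nu-2)(1+s)^{1-2\nu}$, and put
$$H(s)\triangleq\frac{K(1+s)^{2\nu-1}}{2\nu-2},\qquad f(x;s)\triangleq H(s)\max\{|x|-s,0\}-\frac\rho2x^2.$$
The product of $H$ and the density is $K$. Consequently,
$$\phi(x)=\frac{K-\rho}2x^2,\qquad\mathbb E\big[H(s)^2\mathbf 1_{s\le|x|}\big]=K\int_0^{|x|}H(s)\,ds\le C(1+|x|)^{2\nu}.$$
So the problem belongs to $\mathsf E_\nu$ and is strongly convex.

We have $\mathbb P\{H(s)>h\}\le Ch^{-\omega}$ for all $h>0$, and hence $\mathbb E\min\{1,c_kH(s)\}\le Cc_k^\omega$. Let $\bar H_k$ be the average of $H$ over the $k$th minibatch. By (2.14), the sum $\Sigma\triangleq\sum_kc_k\bar H_k$ is almost surely finite.

The optimality condition for the proximal step gives $(1-\rho\alpha_k)x_{k+1}\ge x_k-\alpha_k\bar H_k$. Dividing by $\Pi_k$ and summing, we obtain
$$x_k\ge\Pi_k(x_1-\Sigma).$$
The law of $\Sigma$ does not depend on $x_1$, so $\mathbb P\{\Sigma<x_1\}\to1$ as $x_1\to+\infty$. ∎

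The finite-sum construction rests on two claims, proved in Appendix B.

**Claim 2.7.** *Assume (2.14) with the exponent of $\mathsf S_\nu$ or $\mathsf S_\infty$. There are an even convex $C^1$ function $b\colon\mathbb R\to\mathbb R$, a number $\kappa>1$ and numbers $p_k>0$ such that*

1. *$b(0)=0$, $b(p)>0$ for $p\neq0$, and $b(p)=o(p^2)$ as $|p|\to\infty$;*
2. *$b(\ell p)\ge\ell^\kappa b(p)$ for all $\ell\ge1$ and all $p$;*
3. *$c_kb(p_k)^2\ge p_k$ for all $k$, and $\sum_kc_kp_k<\infty$.*

*For $\mathsf S_\nu$ one can take $b(p)=|p|^\mu$.*

With this $b$, define functions on $\mathbb R^2$ by
$$h_j(\xi,y)\triangleq\max_{p\in\mathbb R}\Big\{p\xi-\frac{p^2}2-j\,b(p)\,y\Big\}\quad(j=1,2),\qquad h\triangleq\frac{h_1+h_2}2.$$
They are finite, convex and nonnegative, and they vanish at the origin.

Let $a_0,\dots,a_m\in\mathbb R^m$ be the unit vertices of a regular simplex, so that $\sum_ia_i=0$ and $\langle a_i,a_j\rangle=-1/m$ for $i\ne j$. For $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^m$, take the equally likely components
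$$f_i(x)\triangleq K\,h(\xi,\langle a_i,\zeta\rangle)+\frac K2\|\zeta\|^2-\frac\rho2\|x\|^2,\qquad i=0,\dots,m.\tag{2.15}$$
Each of them is $\rho$-weakly convex.

**Claim 2.8.** *The following assertions hold.*

1. *If $(u,-v)\in\partial h(\xi,y)$, then $v\ge b(u)$ and $u\xi-vy\ge0$.*
2. *If $K>10(m+1)\rho$, the average of the functions (2.15) is strongly convex with modulus $\frac K{10(m+1)}-\rho$.*
3. *If $b(p)=|p|^\mu$ with $\mu=\frac{2\nu}{\nu+1}$, the problem has growth $\nu$.*

**Proof of Theorem 2.2(2).** Take $K$ as large as desired in Claim 2.8(2). Consider step $k$ with an arbitrary minibatch $i_1,\dots,i_m$. Write $\alpha=\alpha_k$, $x_k=(\xi_k,\zeta_k)$ and $x_{k+1}=(\xi,\zeta)$. The optimality condition reads
$$\xi_k=(1-\rho\alpha)\xi+\alpha Ku,\qquad\zeta_k=\big(1+(K-\rho)\alpha\big)\zeta-\alpha Kv,\tag{2.16}$$
where
$$u=\frac1m\sum_{l=1}^mu_l,\qquad v=\frac1m\sum_{l=1}^mv_la_{i_l},\qquad(u_l,-v_l)\in\partial h(\xi,\langle a_{i_l},\zeta\rangle).$$
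The minibatch misses some index $i$. By Claim 2.8(1) and the convexity of $b$,
$$\|v\|\ge\langle v,-a_i\rangle=\frac1{m^2}\sum_lv_l\ge\frac{b(u)}m,\qquad\langle v,\zeta\rangle\le u\xi.\tag{2.17}$$
Taking the inner product of (2.16) with $x_{k+1}$ and using (2.17) gives $(1-\rho\alpha)\|x_{k+1}\|\le\|x_k\|$. In particular, $\|x_k\|\le\Pi_k\|x_1\|$ for all $k$.

We follow the indefinite form $J_k\triangleq\xi_k^2-\|\zeta_k\|^2$. The first equation in (2.16) gives
$$\xi_k^2-(1-\rho\alpha)^2\xi^2=\alpha Ku\big(\xi_k+(1-\rho\alpha)\xi\big)\le2\alpha K|u|\,\|x_k\|.$$
Squaring the second equation and using both parts of (2.17) gives
$$\|\zeta_k\|^2\ge(1-\rho\alpha)^2\|\zeta\|^2-C\alpha|u|\,\|x_k\|+\frac{K^2}{m^2}\alpha^2b(u)^2.$$
Here we used $\sup_k\rho\alpha_k<1$ to bound $|\xi|$ by $C\|x_k\|$. Subtracting these estimates and dividing by $\Pi_k^2$, we find
$$\frac{J_{k+1}}{\Pi_{k+1}^2}\ge\frac{J_k}{\Pi_k^2}-\frac{K^2}{m^2}\Big[Rc_k|u|-c_k^2b(u)^2\Big],\qquad R\triangleq\max\{1,C\|x_1\|\}.\tag{2.18}$$

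Write $|u|=\ell p_k$. If $\ell\ge R^{1/(2\kappa-1)}$, Claim 2.7 gives $c_kb(u)^2\ge\ell^{2\kappa}p_k\ge R|u|$, so the bracket in (2.18) is nonpositive. Otherwise the bracket is at most $R^{2\kappa/(2\kappa-1)}c_kp_k$. Summing over the steps yields
$$\frac{\|x_k\|^2}{\Pi_k^2}\ge\frac{J_k}{\Pi_k^2}\ge J_1-\frac{K^2}{m^2}R^{2\kappa/(2\kappa-1)}\sum_jc_jp_j.$$
The series is finite, and $2\kappa/(2\kappa-1)<2$. The right side is therefore positive whenever $\|\zeta_1\|<|\xi_1|/2$ and $\|x_1\|$ is large enough. This bound does not depend on the minibatches. ∎

## 3 Conclusion

Under superlinear growth, the stability of the unnormalized model-based algorithm is decided by the series (2.2). For finite sums, $\alpha_k=\alpha_0/k$ with $\rho\alpha_0\le1/2$ needs no information beyond the weak convexity constant, and $1/2$ cannot be increased. For such schedules (2.3) gives only a logarithmic rate of stationarity. Our results thus also show that a safeguard such as the normalization in [11, 3] is necessary if one wants slower polynomial decay of the stepsizes on these classes.

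Two limitations remain. The components in Theorem 2.2 are unbounded below, so a weaker condition than (2.2) may suffice for nonnegative losses. We have also not treated variable preconditioners.

## Appendix A. Proofs for the Results in Section 2.1

### A.1 Proof of Claim 2.5

For real-valued convex integrands with a finite expectation, the subdifferential of the expectation is the set of expectations of integrable subgradient selections [4]. After adding quadratics, this fact and the convex sum rule give
$$w=\mathbb E\,v(s)+v_0,\qquad v(s)\in\partial f(z;s),\quad v_0\in\partial r(z).$$
Set $u(s)\triangleq v(s)+v_0\in\partial\varphi(z;s)$. Then $\mathbb Eu=w$ and $\mathbb E\|u\|^2\le\|w\|^2+\mathbb E\|v\|^2$. This proves the claim for $\mathsf E_\nu$.

For a finite sum, write $f_i$ for the components, $v_i$ for their selected subgradients and $P_i>0$ for their probabilities, where $i\ge1$. Set $f_0\triangleq r$, $P_0\triangleq1$ and $M\triangleq1+\|z\|+\|w\|$. Every $f_i$ is weakly convex, and hence bounded below by $-C(1+\|\cdot\|^2)$. The subgradient inequality therefore gives
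$$\langle v_i,y-z\rangle\le f_i(y)+C(M^2+\|y\|^2)\quad\text{for all }y\text{ and }i\ge0.\tag{A.1}$$
Since $0\in\operatorname{dom}r$, taking $y=0$ shows that $\langle v_i,z\rangle\ge-CM^2$ for every $i\ge0$. On the other hand,
$$\sum_{i\ge0}P_i\langle v_i,z\rangle=\langle w,z\rangle\le M^2.$$
There are finitely many terms, so each satisfies $\langle v_i,z\rangle\le CM^2$. Maximizing (A.1) over $\|y\|=R$ now gives, for $i\ge1$ and $1\le R\le M$,
$$R\|v_i\|\le CM^2+\max_{\|y\|=R}f_i(y).$$
With $R=1$ we get $\|v_i\|\le CM^2$, which settles $\mathsf S_\infty$. In $\mathsf S_\nu$ the maximum is at most $CR^{\nu+1}$. Choosing $R=M^{2/(\nu+1)}$ gives $\|v_i\|\le CM^{2\nu/(\nu+1)}$. ∎

### A.2 Proof of Claim 2.6

Averaging over a minibatch preserves Assumption 2 and the conclusion of Claim 2.5. We may thus treat the minibatch as a single sample $s$. Write $x=x_k$, $\tilde x=\tilde x_{k+1}$, $\alpha=\alpha_k$, $z=z(y)$ and $w=w(y)$. Let $u(s)$ be given by Claim 2.5, and let $\bar x\in\{0,z\}$.

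Strong convexity of the subproblem and the model accuracy give
$$\begin{aligned}(1-\tau\alpha)\|\tilde x-\bar x\|^2\le{}&(1+\eta\alpha)\|x-\bar x\|^2-(1-\eta\alpha)\|\tilde x-x\|^2\\&+2\alpha\big[\varphi(\bar x;s)-\varphi(\tilde x;s)\big].\end{aligned}\tag{A.2}$$
Consider the quadratic minorants
$$\begin{aligned}q_s&\triangleq\varphi(z;s)+\langle u(s),\cdot-z\rangle-\tfrac\rho2\|\cdot-z\|^2\le\varphi(\cdot;s),\\q&\triangleq\mathbb Eq_s=\phi(z)+\langle w,\cdot-z\rangle-\tfrac\rho2\|\cdot-z\|^2\le\phi.\end{aligned}$$
The function $q_s+\frac\rho2\|\cdot-\bar x\|^2$ is affine, with gradient $g=u(s)+\rho(z-\bar x)$. Hence
$$\varphi(\tilde x;s)\ge q_s(x)+\tfrac\rho2\|x-\bar x\|^2-\tfrac\rho2\|\tilde x-\bar x\|^2+\langle g,\tilde x-x\rangle.$$
Insert this into (A.2). For $\eta\alpha\le\frac12$, Young's inequality gives
$$(1-\tau\alpha-\rho\alpha)\|\tilde x-\bar x\|^2\le(1-\tau\alpha)\|x-\bar x\|^2+2\alpha\big[\varphi(\bar x;s)-q_s(x)\big]+2\alpha^2\|g\|^2.$$

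By (2.4) and Claim 2.5,
$$\mathbb E\|g\|^2\le C(1+\|y\|)^{2\mu},\qquad|\phi(\bar x)-q(x)|\le C\big(\|x-\bar x\|^2+\|y\|^2\big).$$
The inexactness criterion gives $\|x_{k+1}-\bar x\|^2\le(1+\alpha^2)\big(\|\tilde x-\bar x\|^2+\gamma^2\alpha^2\big)$. Taking expectations and dividing by $1-\tau\alpha-\rho\alpha$, we obtain for all small $\alpha$
$$\begin{aligned}\mathbb E_k\|x_{k+1}-\bar x\|^2\le{}&(1+\rho\alpha+C\alpha^2)\|x-\bar x\|^2+2\alpha\big[\phi(\bar x)-q(x)\big]\\&+C\alpha^2(1+\|y\|)^{2\mu}.\end{aligned}\tag{A.3}$$

For $\bar x=z$, we have $\phi(z)-q(x)=-\langle w,x-z\rangle+\frac\rho2\|x-z\|^2$. Then (A.3) gives (2.5) as soon as $C\alpha\le\rho$.

For $\bar x=0$, take $y=\theta x$ and consider the affine function $L\triangleq q+\frac\rho2\|\cdot\|^2$. It satisfies $L(0)\le\phi(0)=0$. Since $y-z=\lambda w$,
$$L(y)=\phi(z)+\lambda\big(1-\tfrac{\rho\lambda}2\big)\|w\|^2+\tfrac\rho2\|y\|^2\ge\tfrac\rho2\theta^2\|x\|^2.$$
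Moreover, $L(y)=\theta L(x)+(1-\theta)L(0)\le\theta L(x)$. Hence $L(x)\ge\frac\rho2\theta\|x\|^2$, that is,
$$-q(x)\le\tfrac\rho2(1-\theta)\|x\|^2.$$
Substituting this into (A.3) proves (2.6). ∎

## Appendix B. Proofs for the Results in Section 2.2

### B.1 Proof of Claim 2.7

For $\mathsf S_\nu$ we have $1<\mu<2$. Take $b(p)=|p|^\mu$, $\kappa=\mu$ and $p_k=c_k^{-1/(2\mu-1)}$. Then $c_kb(p_k)^2=p_k$ and $c_kp_k=c_k^\omega$, as required.

For $\mathsf S_\infty$ we have $\sum_kc_k^{2/3}<\infty$. Choose positive integers $j(k)\to\infty$ so slowly that $\sum_k4^{j(k)/3}c_k^{2/3}<\infty$, and put
$$p_k\triangleq\big(4^{j(k)}/c_k\big)^{1/3}.$$
Then $\sum_kc_kp_k<\infty$. Each integer $j$ equals $j(k)$ for only finitely many $k$. So there are finite numbers $\Theta_j\ge1$ with $p_k\le\Theta_{j(k)}$ for all $k$. Let $b$ be the even function with $b(0)=0$ and
$$b'(p)=\sum_{j\ge1}2^{1-j}\min\big\{p,\sqrt{\Theta_jp}\big\}\qquad(p\ge0).$$
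This derivative is continuous and increasing, and $b'(p)/p\to0$ by dominated convergence. This proves (1). Since $b'(\ell p)\ge\ell^{1/2}b'(p)$ for $\ell\ge1$ and $p\ge0$, assertion (2) holds with $\kappa=3/2$. Finally, $b(p)\ge2^{-j}p^2$ on $[0,\Theta_j]$, and so
$$c_kb(p_k)^2\ge c_k4^{-j(k)}p_k^4=p_k.\qquad∎$$

### B.2 Proof of Claim 2.8

**Proof of assertion (1).** Since $b(p)=o(p^2)$, the maximizers defining $h_j$ are locally bounded. By Danskin's theorem, $\partial h_j(\xi,y)$ is the convex hull of the vectors $(p,-jb(p))$ over these maximizers. Jensen's inequality then gives $v\ge b(u)$. The subgradient inequality, evaluated at the origin, gives $u\xi-vy\ge h(\xi,y)\ge0$.

**Proof of assertion (2).** Fix $\xi>0$ and $y<0$, and let $p^{(j)}$ be a maximizer for $h_j(\xi,y)$. Both maximizers are nonnegative because $b$ is even. Adding their optimality inequalities gives $b(p^{(2)})\ge b(p^{(1)})$, and hence $p^{(2)}\ge p^{(1)}$. The slopes $\sigma_j\triangleq jb'(p^{(j)})$ thus satisfy $0\le2\sigma_1\le\sigma_2$.

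Let $y+\delta_2\le0$. In the definition of $h_j(\xi+\delta_1,y+\delta_2)$, replace $b$ by its tangent at $p^{(j)}$, which can only decrease the value. Maximizing the resulting quadratic and using the stationarity condition $\xi-p^{(j)}-\sigma_jy=0$, we get
$$h_j(\xi+\delta_1,y+\delta_2)\ge h_j(\xi,y)+p^{(j)}\delta_1-jb(p^{(j)})\delta_2+\tfrac12(\delta_1-\sigma_j\delta_2)^2.$$
Write $\sigma_1=\vartheta\sigma_2$ with $\vartheta\in[0,\frac12]$. Then
$$(1-\vartheta)\delta_1=(\delta_1-\sigma_1\delta_2)-\vartheta(\delta_1-\sigma_2\delta_2),$$
and the Cauchy–Schwarz inequality gives $\sum_j(\delta_1-\sigma_j\delta_2)^2\ge\delta_1^2/5$. So near $(\xi,y)$, the function $h$ exceeds a supporting affine function by at least $\delta_1^2/20$. The same holds for $\xi<0$, since $h$ is even in $\xi$.

Now let $G(\xi,\zeta)\triangleq\sum_ih(\xi,\langle a_i,\zeta\rangle)$. Because $\sum_ia_i=0$, at almost every point we have $\xi\neq0$ and $\langle a_i,\zeta\rangle<0$ for some $i$. The pointwise Hessian of the convex function $G$ therefore dominates the Hessian of $\xi^2/20$ almost everywhere. The distributional Hessian of a convex function is a positive semidefinite measure, and its absolutely continuous part is the pointwise Hessian [9, Chapter 6]. It follows that $G-\xi^2/20$ is convex. Since
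$$\phi=\frac K{m+1}G+\frac K2\|\zeta\|^2-\frac\rho2\|x\|^2,$$
assertion (2) follows.

**Proof of assertion (3).** The maximum defining $h_j$ is nonnegative, so every maximizer satisfies $p^2/2\le|p||\xi|+2|p|^\mu|y|$. Hence
$$|p|\le4|\xi|+(8|y|)^{1/(2-\mu)}.$$
Since $1<\mu\le\nu$ and $\mu/(2-\mu)=\nu$, both $|p|$ and $b(p)=|p|^\mu$ are at most $C(1+|\xi|+|y|)^\nu$. By the description of $\partial h_j$ in the proof of assertion (1), every subgradient of $f_i$ at $x$ has norm at most $C(1+\|x\|)^\nu$. ∎
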